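# A sharp data-rate theorem for fully distributed prescribed-time Bellman-Ford computation on directed graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prescribed-time versions of the generalized adaptive Bellman-Ford algorithm (GABF) meet any deadline, provided that neighbors exchange real numbers continuously. This paper determines how fast a digital link must be to meet a deadline. Links are one-way, noiseless and synchronous, each node knows only its own part of the graph, and optimal costs lie in $[0,1]$. For kernels with a fixed Lipschitz bound $L>1$, in the worst case over all graphs of effective diameter at most $D$, the least rate $R$ that gives accuracy $2^{-b}$, $b\ge6$, by time $T_p$ satisfies
$$RT_p=(1+o(1))(b+D\log_2D)\qquad\text{as }b+D\to\infty .$$
For additive weights the law is $b+D\log_2b$, as $b\to\infty$ with $\log\log D=o(\log b)$. The rate is attained by a deterministic protocol without identifiers, which also applies to value iteration from above for every monotone Lipschitz Bellman operator. The converse holds even for randomized protocols with unique identifiers and a known network size. If nodes know their optimal hop counts, $O(b+D)$ bits suffice.

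## 1. Introduction

The distributed biased min-consensus protocol (DBMC) [1] computes shortest paths by a continuous-time flow. GABF extends it from sums of edge weights to general progressive kernels. Prescribed-time control of DBMC was studied in [2]. Mo, Qin and Dasgupta [3] then gave fully distributed controllers that stabilize GABF on directed graphs by any preset time. Their motivation is a response time that can be certified before deployment. They also ask for a theory that connects such guarantees with value iteration for general Bellman operators.

However, these controllers work by rescaling time, and a digital link cannot be rescaled. A link of rate $R$ delivers $RT_p$ bits before the deadline $T_p$, whatever the gain. Certifying the deadline therefore requires knowing how many bits are needed.

Let $D$ bound the effective diameter, and let $2^{-b}$ be the required accuracy. For additive weights, sending a full word in each Bellman-Ford round takes about $D(b+\log D)$ bits per link. Cut-set and distance arguments of the kind used in [4,5] give only $\Omega(b+D)$. For flooding a largest identifier over two-way links, Casteigts et al. [6] showed that pipelining reduces such a product to a sum. Shrinking quantizers [7,8] preserve linear convergence at a finite rate, but the general result in [9] needs a known contraction factor, which GABF lacks. Fast algorithms in the CONGEST model, such as [10], use two-way links and words of logarithmic length.

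This paper shows that the answer is neither the product nor the sum, and finds it with its leading constant. The contributions are as follows.

- A protocol is given that meets the deadline with about $b+D\log_2D$ bits per link. Each node streams the digits of its improvement on a logarithmic scale and restarts when they become obsolete. For any monotone Lipschitz Bellman operator on $[0,1]^n$, the same protocol gets within $2^{-b}$ of the accuracy of $K$ steps of value iteration from above, using about $b+K\log_2K$ bits.
- A matching worst-case converse is proved for every $L>1$, and a matching pair of bounds for DBMC when $\log\log D=o(\log b)$. The proof hides each link of an optimal path among useless links that carry similar bits. A node must then learn the order of magnitude of an improvement before it can forward it.

Logarithmic companding is classical [11], and correcting a digit stream while it is being sent is an idea used in [6]. Lemma 3 is the averaging step familiar from round elimination in communication complexity [12]. To the author's knowledge, the resulting rate law and its converse are new.

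Section 2 fixes the model, Section 3 presents the results, and Section 4 concludes. All proofs are in the Appendix.

## 2. Preliminaries

Write $\log=\log_2$ and $z^+=\max\{z,0\}$. Vector inequalities are componentwise.

As in [3], $G=(V,E)$ is a directed graph on $n$ nodes, and $(i,j)\in E$ means that $i$ hears $j$. Such an edge is called a link of $i$ leading to $j$. Let $\mathcal N(i)=\{j:(i,j)\in E\}$. Each source $i\in S$ has a value $x_i^\circ\ge0$. Each link of a non-source node has a kernel $f_{ij}(z)=f_i(z,w_{ij})$ on $[0,\infty)$. The optimal costs solve
$$x_i^*=\begin{cases}x_i^\circ,&i\in S,\\ \min_{j\in\mathcal N(i)}f_{ij}(x_j^*),&i\notin S.\end{cases}\tag{1}$$

**Assumption 1.** Every node has a path to $S$. The kernels are strictly increasing and $L$-Lipschitz, with $L\ge1$, and $f_{ij}(z)\ge z+\zeta$ for some $\zeta>0$ that may depend on the instance. Costs are normalized so that $x^*\in[0,1]^n$.

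Under this assumption (1) has exactly one solution [3].

**Definition 1.** A minimizer in (1) is a *true parent* of $i$. The *effective diameter* is the largest number of nodes in a chain of true parents. The class $\mathfrak G_L(D)$ contains all instances, of any size, that satisfy Assumption 1 and have effective diameter at most $D$. The class $\mathfrak G_+(D)\subset\mathfrak G_1(D)$ contains those with additive kernels $f_{ij}(z)=z+w_{ij}$.

**Definition 2.** A *fully distributed protocol of length $B$* runs for $B$ synchronous slots. In each slot every node sends one bit, which reaches all nodes that hear it. The bit may depend on the bits received in earlier slots and on:

- the node's *local data*, namely its source value, or the kernels of its links listed in an arbitrary order;
- an arbitrarily assigned unique identifier in $\{1,\dots,n\}$, and the parameters $n,L,D,b$;
- private and shared random bits.

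Local computation is unrestricted. The string that a node sends is its *transcript*. After slot $B$ each node outputs a number.

Let $\epsilon=2^{-b}$. The protocol is *$\epsilon$-accurate* on a class if, for every instance, ordering of links and assignment of identifiers, each node's output is within $\epsilon$ of its optimal cost with probability at least $2/3$. The least lengths of such protocols on $\mathfrak G_L(D)$ and $\mathfrak G_+(D)$ are denoted by $B_L(D,b)$ and $B_+(D,b)$.

Thus links of rate $R$ can meet the deadline $T_p$ on $\mathfrak G_L(D)$ exactly when $RT_p\ge B_L(D,b)$.

**Remark 1.** The nodes share a starting time, as they do under the time-varying gains of [3], and they initialize their registers then. The normalization needs an upper bound on the costs. Overestimating that bound by a factor $F$ adds $\log F$ to $b$.

## 3. The minimal data rate for prescribed-time computation

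The main result is the following.

**Theorem 1.** Let $D\ge2$ and $b\ge6$.

(i) For fixed $L>1$, as $b+D\to\infty$,
$$B_L(D,b)=(1+o(1))\,(b+D\log D).$$

(ii) As $b\to\infty$ with $\log\log D=o(\log b)$, both $B_+(D,b)$ and $B_1(D,b)$ are
$$(1+o(1))\,(b+D\log b).$$

The upper bounds are attained by deterministic protocols that use neither identifiers nor $n$.

### 3.1 The companded protocol

Let $\mathcal T:[0,1]^n\to[0,1]^n$ be order preserving and $L$-Lipschitz in the maximum norm, with $L\ge1$. Suppose that node $i$ can evaluate $\mathcal T_i(x)$ from $x_i$ and the $x_j$ with $j\in\mathcal N(i)$. Value iteration from above produces $v^K=\mathcal T^K(\mathbf 1)$, which decreases to the greatest fixed point of $\mathcal T$.

After truncation at $1$, this covers undiscounted Markov decision processes and zero-sum stochastic games with nonnegative costs. For GABF take
$$\mathcal T_i(x)=x_i^\circ\quad(i\in S),\qquad \mathcal T_i(x)=\min\Big\{1,\min_{j\in\mathcal N(i)}f_{ij}(x_j)\Big\}\quad(i\notin S).\tag{2}$$
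Here $v^K\ge x^*$. By induction, $v_i^K=x_i^*$ whenever $i$ has an optimal path with at most $K$ nodes. Hence $v^D=x^*$.

Group the slots into frames of $m\ge2$ bits. A frame carries one of $Q=2^m-1$ digits or a restart symbol. Fix $\delta\ge0$, and for $k\ge0$ define
$$\delta_k=\max\{\delta,Q^{-k}\},\qquad \beta_k=\ln(1+1/\delta_k),\qquad \Phi_k(z)=\frac{\ln(1+z/\delta_k)}{\beta_k}.$$
Each $\Phi_k$ is an increasing bijection of $[0,1]$, and $\beta_k$ is nondecreasing in $k$.

Node $i$ keeps an anchor $\alpha$, the frame number $k_0$ of its last restart, and a closed interval $I$. Initially $(\alpha,k_0,I)=(1,0,[0,1])$. Its estimate after frame $k$ is
$$x_i(k)=\alpha-\Phi_{k_0}^{-1}(\min I).$$
In frame $k\ge1$ it computes $y_i(k)=\mathcal T_i(x(k-1))$ and $z=\Phi_{k_0}(\alpha-y_i(k))$, and does one of the following.

- **Refine.** If $z\in I$, it divides $I$ into $Q$ equal closed intervals, sends the index of the first one containing $z$, and replaces $I$ by that interval.
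- **Restart.** Otherwise it sends the restart symbol and replaces $(\alpha,k_0,I)$ by $\big(\alpha-\Phi_{k_0}^{-1}(\max I),\,k,\,[0,1]\big)$.

Every node that hears $i$ can repeat these updates, and so knows $x_i(k)$. A restart loses no progress, because the new anchor is at most the target of the previous frame. The next lemma quantifies this. Set $y_i(0)=y_i(-1)=1$.

**Lemma 1.** The protocol is well defined, $x(k)$ is nonincreasing, and $x(k)\ge y(k)$. Let $k_0$ be the last restart of node $i$ up to frame $k$. Then, for some $0\le\theta\le\min\{1,\beta_kQ^{k_0-k}\}$,
$$x_i(k)\le(1-\theta)y_i(k)+\theta y_i(k_0-1)+\delta+\beta_kQ^{-k}.\tag{3}$$

Iterating (3) compares the protocol with value iteration.

**Theorem 2.** For every $\mathcal T$ as above and all integers $k,K\ge0$,
$$v_i^k\le x_i(k)\le v_i^K+\delta\sum_{j=0}^{K-1}L^j+C_k^KQ^{-k},\qquad C_k=LQ^2(1+2\beta_k).\tag{4}$$
In particular, if $\delta=0$, then after $t=mk>0$ slots
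$$x_i(k)\le v_i^K+(2L4^m\,t)^K\,2^{-(1-1/m)t}.\tag{5}$$

With $\delta=0$ the only parameter of the protocol is $m$. It does not need to know $L$, $K$, $n$ or the target accuracy.

**Remark 2.** Take $L=1$, $D=100$, $b=64$, $m=2$ and $\delta=\epsilon/200$. Then (4) certifies accuracy $\epsilon$ after 661 frames, or 1322 bits per link. One hundred Bellman-Ford rounds with 71-bit words use 7100 bits.

### 3.2 The hard instances

Positive integers $(K,J,r,s)$ are called *admissible* if, with $M=r^22^r$,
$$K+J+1\le D,\qquad s+5+\big(M\log(K+2)-J\log L\big)^+\le b.\tag{6}$$
Fix such integers, and put
$$w_u=\tfrac18(K+2)^{u-M-1}\quad(1\le u\le M+1),\qquad \Xi=\{j2^{-s}:0\le j<2^s\}.$$
A *link of class $u$*, for $u\le M$, is an additive link of weight $w_u$. A *hub* is a non-source node with one additive link of weight $1/2$ leading to a source of value $0$, and some links of classes $1,\dots,M$. Define the sets of *types*
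$$\mathcal A_u=\{0\}\cup\{(u',d):1\le u'<u,\ 0\le d\le K\},\qquad A=|\mathcal A_{M+1}|.$$

**Definition 3.** Nodes of each type are built as follows.

- A node of type $0$ is a hub whose class-$u$ links lead to nodes with types in $\mathcal A_u$, for every $u$. These links are called *decoys*.
- A node of type $(u,0)$ with *offset* $\xi\in\Xi$ is a source of value $\frac12-(K+1+\xi)w_u$.
- A node of type $(u,d)$, $d\ge1$, is like a node of type $0$, except that one class-$u$ link leads to a node of type $(u,d-1)$. It inherits the offset of that node.

A *tail of class $u$* is a path of $J$ additional nodes. The first hears a typed node, to which the tail is *attached*, and each later one hears its predecessor. The $j$th kernel is
$$z\mapsto z+\tfrac1{8J}+(\lambda-1)(z-z_{j-1})^+,$$
where $z_j=\frac12-2w_u+\frac j{8J}$ and $\lambda=\min\{L,(8w_u)^{-1/J}\}$.

**Lemma 2.** Consider a finite network of typed nodes and their sources, with a class-$u$ tail attached to a node of type $0$ or $(u,K)$.

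(a) Type $0$ has cost $\frac12$. Type $(u',d)$ with offset $\xi$ has cost $\frac12-(K+1-d+\xi)w_{u'}$.

(b) The network lies in $\mathfrak G_L(D)$, and in $\mathfrak G_+(D)$ if $L=1$.

(c) The $2^s+1$ possible costs of the attachment node give costs at the end of the tail that are pairwise at least $4\epsilon$ apart.

The same holds if some typed nodes are replaced by sources with the values in (a).

The mechanism of the converse is clearest for deterministic protocols without identifiers. While the transcript of type $(u,d-1)$ agrees with that of some type in $\mathcal A_u$, it can take the place of a decoy, and the hub of type $(u,d)$ behaves like type $0$. After that, the hub has to separate its own transcript from those of all lower classes. From any given slot, only $2^r$ classes can do so within $r$ further slots. Most hops therefore take at least $r$ slots.

**Theorem 3.** Let $(K,J,r,s)$ be admissible. Suppose a deterministic protocol of length $B$ ignores identifiers and is $\epsilon$-accurate on the instances of $\mathfrak G_L(D)$ with $2MA+J+1$ nodes. Then
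$$(1+1/r)B\ge r(K-1).$$
If $L=1$, accuracy on the additive instances suffices for this conclusion.

For $L>1$, the parameters chosen in the proof of Theorem 1 give $B\ge(1-o(1))D\log D$ on networks of $O(D^3)$ nodes, even at the fixed accuracy $1/64$.

### 3.3 The converse for arbitrary protocols

With identifiers or random bits, transcripts need not agree at all, so their probability laws are compared instead. This argument also shows that the $s$ bits of the offset cannot be sent during the delay, so the two costs add.

Give every hub $N$ links of each class, listed so that all hubs have the same local data. A *random tree of type $a$* is generated from Definition 3 with a new node at the end of every link. The following choices are made uniformly and independently: the type in $\mathcal A_u$ behind each class-$u$ decoy, the position of each exceptional link among the $N$ links of its class, and the offset of each typed source.

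Fix a protocol of length $B$, a value of $n$ and the shared random bits. Give the nodes independent *seeds*, each consisting of private random bits and a uniform identifier in $\{1,\dots,n\}$. The trees may be infinite, but a transcript depends only on nodes within distance $B-1$. The proof of Theorem 4 returns to finite networks with unique identifiers.

For a string $\sigma$ of length at most $B$, let $P_a(\sigma)$ be the probability that the transcript of the root of a random tree of type $a$ begins with $\sigma$. Put
$$\Gamma_u(\sigma)=\sum_{a\in\mathcal A_u}P_a(\sigma),\qquad\text{so that}\qquad P_0=\Gamma_1\le\dots\le\Gamma_{M+1}.$$

Let $|\sigma|=t<B$. At the root of a tree of type $0$, force one uniformly chosen class-$u$ link to carry $\sigma$ in the first $t$ slots. Let $\Delta_u(\sigma)$ be the total variation distance by which this changes the law of the root's first $t+1$ bits. The first lemma says that a string which a decoy might have sent has little effect.

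**Lemma 3.** For all $u\le M$ and $t<B$,
$$\sum_{|\sigma|=t}\Gamma_u(\sigma)\Delta_u(\sigma)\le A\sqrt{B/N}.$$

**Definition 4.** Fix $\Lambda\ge A$. All strings below have length at most $B$.

- A string $\sigma$ *exposes* $u$ if $\Gamma_{u+1}(\sigma)>\Lambda\Gamma_u(\sigma)$.
- It is *ordinary* if $\Gamma_{M+1}(\sigma')\le\Lambda P_0(\sigma')$ for every prefix $\sigma'$, including $\sigma$ itself.
- It *favors* $u$ if it is ordinary and some extension $\sigma e$, with $1\le|e|\le r$, exposes $u$ and satisfies $\Gamma_{u+1}(\sigma e)\ge P_0(\sigma)/\Lambda$.

The second lemma says that few classes can be exposed quickly.

**Lemma 4.** The empty string is ordinary, and no prefix of an ordinary string exposes a class. The non-ordinary strings of any given length have total $P_0$-probability at most $A/\Lambda$. Each string favors at most $2^{r+2}$ classes.

Together they give the converse.

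**Theorem 4.** Let $(K,J,r,s)$ be admissible. Every protocol of length $B$ that is $\epsilon$-accurate on $\mathfrak G_L(D)$ satisfies
$$(1+32/r)\,B\ge s+r(K-1).\tag{7}$$
If $L=1$, accuracy on $\mathfrak G_+(D)$ suffices for this conclusion.

### 3.4 The price of being fully distributed

The logarithmic delay per hop disappears if each node is told one number about its position.

**Proposition 1.** Fix $L\ge1$. Suppose each node $i$ is given the least number $h_i$ of nodes on an optimal path from $i$ to $S$. Then $b+O(D+\sqrt{bD})$ slots suffice for accuracy $\epsilon$ on $\mathfrak G_L(D)$.

**Remark 3.** For the nominal flow $\dot x=\mathcal T(x)-x$ of GABF with initial errors in $(0,1]$, the proof of [3, Theorem 2] bounds the error by
$$e^{-t}\sum_{j<D}\frac{(Lt)^j}{j!}\le(2L)^De^{-t/2}.$$
So the flow needs time $O(b+D)$. The bound (5) has a similar form but no factorial. By Theorem 1(i), when $L>1$ no fully distributed protocol can recover that factorial.

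## 4. Conclusions

This paper has found, to first order, the least link rate at which GABF costs can be computed by a prescribed time in a fully distributed directed network. For $L>1$, one bit is needed per bit of accuracy and $\log D$ bits are needed per hop. The optimal protocol also turns any convergence bound for value iteration from above, for a monotone Lipschitz operator, into a deadline for finite-rate links.

The converse is a worst-case statement. Its instances have large degrees and weights of many magnitudes, and those used against randomized protocols are exponentially large. No lower bound of this order is claimed for bounded degrees, two-way links or a known topology. For additive weights, the exact law outside the range $\log\log D=o(\log b)$ remains open.

## Appendix

**Proof of Lemma 1:** We show by induction, for all nodes together, that after frame $k$
$$y_i(k)\le\alpha\le y_i(k_0-1),\qquad \Phi_{k_0}(\alpha-y_i(k))\in I,\tag{8}$$
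and that $x$ has been nonincreasing so far. This holds at $k=0$.

In frame $k$ we have $y_i(k)\le y_i(k-1)$. This is immediate for $k=1$, and follows from the monotonicity of $\mathcal T$ for $k>1$. Hence $z$ is defined and $z\ge\min I$.

A refinement preserves (8) and does not decrease $\min I$, so it does not increase $x_i$. At a restart,
$$\Phi_{k_0}(\alpha-y_i(k-1))\le\max I<\Phi_{k_0}(\alpha-y_i(k)).$$
The new anchor $\alpha'=x_i(k)$ therefore satisfies $y_i(k)<\alpha'\le y_i(k-1)\le x_i(k-1)$. This completes the induction, and (8) gives $x_i(k)\ge y_i(k)$.

After frame $k$ the interval $I$ has length $Q^{k_0-k}$. By (8),
$$\ln\frac{\alpha-y_i(k)+\delta_{k_0}}{\alpha-x_i(k)+\delta_{k_0}}\le\beta_{k_0}Q^{k_0-k}.$$
Put $\theta=1-\exp(-\beta_{k_0}Q^{k_0-k})$, which lies in the stated range. Then
$$x_i(k)-y_i(k)\le\theta\big(\alpha-y_i(k)+\delta_{k_0}\big).$$
Since $\alpha\le y_i(k_0-1)$ and $\theta\delta_{k_0}\le\delta+\beta_kQ^{-k}$, (3) follows. ∎

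**Proof of Theorem 2:** The lower bound follows by induction from $x(k)\ge\mathcal T(x(k-1))$.

For the upper bound, use induction on $K$. The case $K=0$ is trivial. Write $\eta_K=\delta\sum_{j<K}L^j$.

If $x\le v^K+e\mathbf 1$ with $e\ge0$, then $\mathcal T(x)\le\mathcal T(\max\{x,v^K\})\le v^{K+1}+Le\mathbf 1$. Since $C_k$ is nondecreasing in $k$, the induction hypothesis gives
$$y_i(k')\le v_i^{K+1}+L\eta_K+LC_k^KQ^{1-k'}\qquad(1\le k'\le k).$$
This also holds for $k'\in\{-1,0\}$, because the last term is then at least $1$. Substituting $k'=k$ and $k'=k_0-1$ into (3) gives
$$x_i(k)-v_i^{K+1}\le L\eta_K+\delta+\big(LQC_k^K+\beta_kLQ^2C_k^K+\beta_k\big)Q^{-k}\le\eta_{K+1}+C_k^{K+1}Q^{-k}.$$
This proves (4).

If $\delta=0$, then $1+Q^k\le2^t$, so $1+2\beta_k\le1+2t\ln2\le2t$. Together with $2^{m-1}\le Q\le2^m$, this gives (5). ∎

**Proof of Lemma 2:** Assign the costs listed in (a). A node of type $(u',d)$ then has cost in $(\frac12-w_{u'+1},\frac12-w_{u'}]$. Every decoy therefore offers a cost strictly above $\frac12$, while the exceptional link of a hub offers exactly the hub's assigned cost. So (1) holds at all typed nodes, and (a) follows by uniqueness. Each hub has exactly one true parent, and chains of true parents outside the tail have at most $K+1$ nodes.

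We have $1\le\lambda\le L$. The tail kernels thus satisfy Assumption 1, and they are additive if $L=1$. The $j$th maps $z_{j-1}+e$ to $z_j+\lambda e$ for $e\ge0$.

The attachment node has cost $z_0+cw_u$, with $c=2$ for type $0$ and $c=1-\xi$ for type $(u,K)$. The end of the tail therefore has cost $z_J+c\lambda^Jw_u$. By (6),
$$\tfrac18\ge\lambda^Jw_u\ge\tfrac18\min\{1,L^J(K+2)^{-M}\}\ge2^{s+2}\epsilon .$$
All costs lie in $[0,1]$ and the effective diameter is at most $K+1+J\le D$, which gives (b). Distinct values of $c$ differ by at least $2^{-s}$, which gives (c). Replacing typed nodes by sources of the same cost affects none of these steps. ∎

**Proof of Theorem 3:** *The network.* Take all offsets equal to $0$, and use one common source of value $0$. For each type $a$, class $u$ and parity $p\in\{0,1\}$, create a node $[a,u,p]$ of type $a$.

Every hub has one class-$u$ link for each pair $(u,a)$ with $a\in\mathcal A_u$, listed in a fixed order. In a hub of parity $p$, this link leads to $[a,u,1-p]$. There is one exception. In hubs of type $(u,d)$, the link $(u,\chi(u,d))$ leads instead to $[(u,d-1),u,1-p]$, where $\chi(u,d)\in\mathcal A_u$ is chosen below.

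With a tail, this is a graph on $2MA+J+1$ nodes without loops or parallel edges. By induction on the slots, all nodes of type $a$ send the same transcript $Z_a$. It does not depend on the class or the attachment of the tail.

*The choice of $\chi$.* Consider the following property.

$(\mathrm P_t)$ For all $u$, $d\ge1$ and $t'\le t$: if $Z_{(u,d-1)}$ agrees through slot $t'$ with some $Z_a$, $a\in\mathcal A_u$, then it agrees through slot $t'$ with $Z_{\chi(u,d)}$.

Every $\chi$ satisfies $(\mathrm P_0)$. Suppose $\chi$ satisfies $(\mathrm P_{t-1})$. For each $(u,d)$ such that some $Z_a$, $a\in\mathcal A_u$, agrees with $Z_{(u,d-1)}$ through slot $t$, reset $\chi(u,d)=a$.

When fed with the old transcripts, an affected hub receives the same bits as a type-$0$ hub in slots $1,\dots,t-1$, under both the old and the new choice. By induction on the slots, no transcript changes through slot $t$. Hence the new $\chi$ satisfies $(\mathrm P_t)$. Fix a $\chi$ that satisfies $(\mathrm P_B)$.

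*Counting.* Let $\tau(u,d)$ be the least $t$ such that the first $t$ bits of $Z_{(u,d)}$ differ from those of every $Z_a$ with $a\in\mathcal A_u$. Set $\tau(u,d)=\infty$ if there is no such $t$. By $(\mathrm P_B)$, the transcript $Z_{(u,d+1)}$ agrees with $Z_0$ through slot $\min\{B,\tau(u,d)\}$.

By Lemma 2(c), accuracy forces $Z_{(u,K)}\ne Z_0$. Therefore, for every $u$,
$$\tau(u,0)<\tau(u,1)<\dots<\tau(u,K-1)<B.$$

Call a pair $(u,d)$ with $1\le d<K$ *fast* if $\tau(u,d)\le\tau(u,d-1)+r$. Consider the fast pairs with a given value $t=\tau(u,d-1)$. They have distinct classes, and their transcripts agree through slot $t$. Any two of these transcripts differ by slot $t+r$, by the definition of $\tau$ for the higher class. So there are at most $2^r$ such pairs.

Some class thus has at most $2^rB/M=B/r^2$ fast pairs. For this class $B\ge r(K-1-B/r^2)$, as claimed. ∎

**Proof of Lemma 3:** Let $X_1,\dots,X_N$ be the first $t$ bits on the class-$u$ links of a root of type $0$, and let $\Pi$ be the root's first $t+1$ bits. The $X_j$ are independent, with law $\Gamma_u/|\mathcal A_u|$, and they are independent of the root's seed and other inputs. Forcing $X_j=\sigma$ is therefore the same as conditioning on it. Independence also gives
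$$\sum_jI(X_j;\Pi)\le I(X_1,\dots,X_N;\Pi)\le B\ \text{bits}.$$

By Pinsker's inequality, the mean total variation distance between the law of $\Pi$ given $X_j$ and the law of $\Pi$ is at most $\sqrt{I(X_j;\Pi)}$. Average over $j$, using the convexity of total variation and the concavity of the square root. This gives
$$\sum_{|\sigma|=t}\frac{\Gamma_u(\sigma)}{|\mathcal A_u|}\Delta_u(\sigma)\le\sqrt{B/N}.\qquad∎$$

**Proof of Lemma 4:** The empty string is ordinary because $A\le\Lambda$. On any prefix of an ordinary string, $\Gamma_{u+1}\le\Gamma_{M+1}\le\Lambda P_0\le\Lambda\Gamma_u$, so no class is exposed.

The minimal non-ordinary strings form a prefix-free set. On this set $P_0<\Gamma_{M+1}/\Lambda$, and the sum of $\Gamma_{M+1}$ is at most $A$. This proves the probability bound.

Finally, let $\sigma$ be ordinary, and suppose that one extension $\sigma e$ shows that $\sigma$ favors three classes $u_1<u_2<u_3$. Then
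$$\Gamma_{u_3+1}(\sigma e)>\Lambda\Gamma_{u_2+1}(\sigma e)>\Lambda^2\Gamma_{u_1+1}(\sigma e)\ge\Lambda P_0(\sigma)\ge\Gamma_{M+1}(\sigma),$$
which is impossible. So each of the fewer than $2^{r+1}$ extensions serves at most two classes. ∎

**Proof of Theorem 4:** First take a source and one listener, joined by an additive link of weight $1/2$. Let the source value be uniform on the multiples of $4\epsilon$ in $[0,\frac12]$. For fixed random bits, the listener is accurate for at most $2^B$ of these values, and there are at least $2^{b-3}$ of them. Hence every accurate protocol has
$$B\ge b-4.\tag{9}$$
In particular $B\ge1$. Now suppose that (7) fails. With $\phi=32B/r^2$, this means
$$r(K-1-\phi)>B-s.\tag{10}$$

*Step 1: the random instance.* Put $\kappa=\Lambda AB\sqrt{B/N}$. Choose first $\Lambda\ge A$ and then $N$ so large that
$$K\Big(\kappa+\frac{A+2^{r+1}B}{\Lambda}\Big)+\frac{K\kappa}{\phi}+\kappa\le\frac1{100}.\tag{11}$$
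These choices depend only on $B$, $K$ and $r$.

Choose $u\in\{1,\dots,M\}$ uniformly, take a random tree of type $(u,K)$, and attach a class-$u$ tail to its root. Replace each hub at distance $B$ from the root by a source with the cost in Lemma 2(a), and delete everything behind it. This does not change the root's transcript. The result is an instance of the required class with at most $n_0$ nodes, where $n_0$ depends only on $B,K,J,r$.

Add isolated sources of value $0$ until there are $n=100n_0^2$ nodes, and assign identifiers by a uniform permutation. Replacing the identifiers of the original nodes by independent uniform ones changes any probability by at most $1/100$.

It therefore suffices to prove the following in the setting of Section 3.3, for each value of the shared random bits: the end of the tail is accurate with probability at most $\frac12+\frac18+\frac1{100}$. This gives a contradiction, since $\frac12+\frac18+\frac2{100}<\frac23$.

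*Step 2: one hop.* Condition on $u$. Following the exceptional links from the root gives nodes of types $(u,K),\dots,(u,0)$. Let $Z^d$ be the transcript of the node of type $(u,d)$, and let $\mathcal F_d$ be generated by its subtree and the seeds in it. The common offset $\xi$ is $\mathcal F_0$-measurable.

Let $\tau_d$ be the length of the shortest prefix of $Z^d$ that exposes $u$, or $B$ if there is none. Then $\tau_d\ge1$ by Lemma 4. Let $\sigma_d$ be the prefix of $Z^d$ of length $\tau_d-1$. It does not expose $u$.

On strings that do not expose $u$, we have $P_{(u,d)}\le\Gamma_{u+1}\le\Lambda\Gamma_u$. Lemma 3 therefore gives
$$\mathbb E\,\Delta_u(\sigma_d)\le\Lambda\sum_{|\sigma|<B}\Gamma_u(\sigma)\Delta_u(\sigma)\le\kappa.$$

For $d\ge1$, let $Y_d$ consist of the first $\tau_{d-1}$ bits of $Z^d$. Given $\mathcal F_{d-1}$, the law of $Y_d$ is exactly that obtained at a type-$0$ root by forcing $\sigma_{d-1}$ onto a uniformly chosen class-$u$ link. Thus, for every $\mathcal F_{d-1}$-measurable set $\mathcal E$ of strings of length $\tau_{d-1}$,
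$$\Pr(Y_d\in\mathcal E)\le\mathbb E\,P_0(\mathcal E)+\kappa.\tag{12}$$

*Step 3: faulty and fast hops.* Call hop $d\ge1$ *faulty* if one of the following occurs:

- $Y_d$ is not ordinary;
- $Z^d$ has a prefix $\sigma e$ with $1\le|e|\le r$ and $P_{(u,d)}(\sigma e)<P_0(\sigma)/\Lambda$.

The first event has probability at most $A/\Lambda+\kappa$, by (12) and Lemma 4. The second has probability at most
$$\sum_{|\sigma|<B}\ \sum_{1\le|e|\le r}P_0(\sigma)/\Lambda\le2^{r+1}B/\Lambda.$$

Call hop $d$ *fast* if $\tau_{d-1}<B$ and $Y_d$ favors $u$. If hop $d$ is not faulty, no prefix of $Y_d$ exposes $u$, so
$$\tau_d\ge\min\{B,\tau_{d-1}+1\}.\tag{13}$$
If it is neither faulty nor fast, then
$$\tau_d\ge\min\{B,\tau_{d-1}+r\}.\tag{14}$$
Indeed, otherwise some prefix $Y_de$ of $Z^d$ with $1\le|e|<r$ exposes $u$. As the hop is not faulty, $\Gamma_{u+1}(Y_de)\ge P_{(u,d)}(Y_de)\ge P_0(Y_d)/\Lambda$, and the hop would be fast.

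*Step 4: fast hops are rare.* Let $p(u,t)$ be the total $P_0$-probability of the strings of length $t$ that favor $u$. By Lemma 4, $\sum_up(u,t)\le2^{r+2}$.

Let $E_d\in\mathcal F_{d-1}$ be the event that $\tau_{d-1}<B$ and no hop before $d$ is faulty. Let $X$ count the fast hops $d<K$ for which $E_d$ occurs. By (13), the values $\tau_{d-1}$ are distinct as $d$ ranges over the indices for which $E_d$ occurs. Hence (12) gives
$$\mathbb E[X\mid u]\le K\kappa+\mathbb E\Big[\sum_{d=1}^{K-1}\mathbf 1_{E_d}\,p(u,\tau_{d-1})\,\Big|\,u\Big]\le K\kappa+\sum_{t=1}^Bp(u,t).$$
Averaging over $u$ gives $\mathbb EX\le K\kappa+4B/r^2$. By Markov's inequality, $\Pr(X>\phi)\le\frac18+K\kappa/\phi$.

If no hop is faulty and $X\le\phi$, then (10), (13) and (14) imply
$$\tau_{K-1}\ge\min\{B,r(K-1-\phi)\}>B-s.$$
Put $t^*=(B-s+1)^+$. By (11) and Step 3,
$$\Pr(\tau_{K-1}<t^*)\le\tfrac18+\tfrac1{100}-\kappa.\tag{15}$$

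*Step 5: too few slots remain for the offset.* Condition on $u$ and on the seeds of the tail, which are independent of the tree. The output at the end of the tail is then a function of $Z^K$.

For $|\sigma|=t^*$, let $\mathcal L(\sigma)$ be the set of offsets for which some completion of $\sigma$ to $B$ bits gives an accurate output. By Lemma 2(c), each output is accurate for at most one offset. So $|\mathcal L(\sigma)|\le2^{B-t^*}\le2^{s-1}$.

Apply (12) with $d=K$. If $\tau_{K-1}<t^*$, take $\mathcal E$ empty. Otherwise let $\mathcal E$ contain the strings of length $\tau_{K-1}$ whose prefix $\sigma$ of length $t^*$ has $\xi\in\mathcal L(\sigma)$. Since $\xi$ is uniform on $2^s$ values,
$$\Pr(\text{accurate and }\tau_{K-1}\ge t^*)\le\kappa+\sum_{|\sigma|=t^*}P_0(\sigma)\Pr(\xi\in\mathcal L(\sigma))\le\kappa+\tfrac12.$$
Adding (15) gives the bound required in Step 1. ∎

**Proof of Theorem 1:** (i) Put $H=b+D\log D$. As $b+D\to\infty$, we have $D=o(H)$.

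For the upper bound, fix $m\ge3$, take $\delta=0$, and let $t$ be the least multiple of $m$ with $t\ge(1+3/m)H$. Then $(1-1/m)t\ge(1+1/m)H$. Also $D\log(t/D)\le2\sqrt{Dt}=o(H)$, so
$$D\log(2L4^mt)\le D\log D+o(H).$$
Apply (5) to the operator (2) with $K=D$. The error is nonnegative and at most $2^{-b-H/m+o(H)}$, which is at most $\epsilon$ for large $H$. Since $m$ is arbitrary, $B_L\le(1+o(1))H$.

For the lower bound, pass to subsequences, so that either $D$ is bounded or $D\to\infty$. In the first case (9) suffices. In the second, take
$$J=\lceil D/\log D\rceil,\qquad K=D-J-1,\qquad s=\lfloor b\rfloor-5,$$
and let $r$ be the largest integer with $r^22^r\log(K+2)\le J\log L$. These parameters are eventually admissible, and $r=\log D-O(\log\log D)$. Theorem 4 gives $B_L\ge(1-o(1))H$.

(ii) Put $H=b+D\log b$, so that again $D=o(H)$. Choose $m$ and $t$ as above, and take $\delta=\epsilon/(2D)$. Then $\beta_k\le b+\log D+2=O(b)$, and so $D\log C_k\le D\log b+o(H)$. By (4), the error is at most $\epsilon/2+2^{-b-H/m+o(H)}$, which is at most $\epsilon$ for large $H$. Hence $B_+\le B_1\le(1+o(1))H$.

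For $D=2$ the lower bound is (9). For $D\ge3$, take
$$J=1,\qquad K=D-2,\qquad s=\lfloor b-b/\log b\rfloor-5,$$
and let $r$ be the largest integer with $r^22^r\log D\le b/\log b$. These parameters are eventually admissible for $L=1$. Since $\log\log D=o(\log b)$, we have $r=(1-o(1))\log b$. Theorem 4 gives $B_+\ge(1-o(1))H$. ∎

**Proof of Proposition 1:** Use frames of $m\ge2$ bits and the operator (2). Put $\gamma=2^{m-1}$ and $e_h(k)=(2L\gamma)^h\gamma^{-k}$, and start from $x(0)=\mathbf 1$.

In frame $k$, node $i$ computes $y_i(k)=\mathcal T_i(x(k-1))$ and the step $\rho=e_{h_i}(k)/2$. It sends the largest $q\in\{0,\dots,2^m-1\}$ for which $x_i(k):=x_i(k-1)-q\rho$ is at least $y_i(k)$. By monotonicity, $x(k-1)\ge y(k)\ge x^*$, so this is well defined.

We claim that $x_i(k)-x_i^*\le e_{h_i}(k)$. This is clear for $k=0$. Assume it for $k-1$. Then $x_i(k-1)-y_i(k)\le e_{h_i}(k-1)=2^m\rho$, and so $x_i(k)-y_i(k)\le\rho$.

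A source has $y_i(k)=x_i^*$. Any other node has a true parent $j$ with $h_j=h_i-1$, so $y_i(k)-x_i^*\le Le_{h_i-1}(k-1)=\rho$. This proves the claim.

The error is thus at most $\epsilon$ after $\lceil D+(b+D\log(2L))/(m-1)\rceil$ frames. Taking $m=2+\lfloor\sqrt{b/D}\rfloor$ gives the stated number of slots. ∎
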